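\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Global Position and Heading Tracking for a Constant-Speed Variable Pitch Quadrotor after Rotor Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies trajectory tracking after complete rotor failures, for a variable pitch quadrotor with constant rotor speed, quadratic blade drag and quadratic rotational drag. For this model, Simha, Vadgama and Raha gave up the heading and obtained approximate tracking with three rotors from a restricted set of initial states. We show that the heading can be kept, because dithering the blade pitch produces yaw torque without mean thrust. With three rotors, an explicit feedback with bounded thrusts drives the position, velocity, full attitude and angular velocity errors to zero from every initial state, at any prescribed asymptotic exponential rate. The reference must have bounded derivatives, avoid free fall and point the thrust axis along the required force. Exact convergence uses a growing dither frequency, while a fixed frequency gives any prescribed accuracy. Fewer rotors suffice if the thrust bound may depend on the accuracy, the inertia and drag matrices are diagonal, and the thrust axis is the major axis of inertia. Two counter-rotating rotors then globally track any trajectory in $SE(3)$ with bounded derivatives to any accuracy, and one rotor does so for the position. We prove that these rotor requirements cannot be lowered.
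\end{abstract}

\section{Introduction}
A quadrotor balances the drag torques of its propellers by turning two of them in each direction. The loss of a rotor destroys this balance. The usual response is to let the vehicle spin and to steer only its thrust axis and position. In a \emph{variable pitch} quadrotor the rotors can run at one constant speed while the blade angles set the thrusts \cite{cutler}. Each thrust can then change quickly and take either sign.

Simha, Vadgama and Raha \cite{svr} designed a geometric controller for such a vehicle with three working rotors. Their main result \cite[Theorem 3.5]{svr} states that the position and reduced attitude errors, and their rates, converge exponentially to an arbitrarily small neighborhood of zero. The initial attitude must lie in an open dense set, and the initial angular velocity error must satisfy a gain-dependent bound. Heading and yaw rate are left uncontrolled.

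We keep their model and determine what can be tracked for every pattern of failures. All references are smooth with bounded derivatives, and the tracking results hold from \emph{every} initial state. The contributions are the following.
\begin{itemize}
\item With three rotors, the whole state, including heading and yaw rate, converges exponentially to any reference that avoids free fall and points the thrust axis along the required force. The thrusts are uniformly bounded, and the dither frequency grows with time. A fixed frequency gives an arbitrarily small error (Theorem \ref{th:three}).
\item With two adjacent rotors, position and full attitude can be prescribed independently and tracked to any accuracy (Theorem \ref{th:two}). With one rotor, this holds for the position and a slowly turning thrust axis (Theorem \ref{th:one}). Both results assume diagonal inertia and drag, with the thrust axis as major axis, and their thrust bounds depend on the accuracy.
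\item Co-rotating rotors cannot hold the attitude, and no two rotors can hold the whole state near hover (Theorem \ref{th:no}). For three rotors we find the sharp thrust limit for hover without spin, when the linear coefficient of the blade drag is nonnegative (Theorem \ref{th:limit}).
\end{itemize}

\subsection{Related work}
For fixed pitch rotors, Mueller and D'Andrea \cite{md} found spinning hover solutions after up to three failures and stabilized them by linearization. Sun et al.\ \cite{sun} used incremental dynamic inversion with two opposite rotors and proved local stability of the internal dynamics. Ke, Cai and Quan \cite{ke} gave a single controller for one, two or three failures. Al Lawati and Akhtar \cite{ala} recently proved local exponential path following with one failed rotor. All of these designs give up the heading. Global tracking of position and heading is known when all three torques are available; see for example \cite{mco}.

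The closest results concern variable pitch vehicles whose rotor speeds can also be set separately. Wang, Gro\ss{} and Zhao \cite{wgz20} showed that the linearized model remains controllable after one failure. Kulkarni and Sundaram \cite{ks20,ks24} achieved full attitude control on three rotors, also in flight, using cambered blades. The idea of drawing yaw torque from a rotor that gives no net thrust comes from this line of work, where it relies on rotor speed as an extra input. For rotors that share one speed, \cite{wgz22} identifies yaw angle and yaw rate as uncontrollable and designs a linear controller for the spinning vehicle. To our knowledge, neither recovery of the heading at constant rotor speed nor global pose tracking with two rotors has been proved before.

Several of our tools are classical. Fast switching convexifies an input set \cite{warga}. Large oscillatory inputs let underactuated mechanical systems approximately follow configuration curves \cite{mcb,bs}, and Lemma \ref{lem:vib} is an instance of this principle. Those tracking results concern finite time intervals and inputs that enter linearly. Our position loop is a discrete version of the nested saturations of Teel \cite{teel}, which are also used in \cite{svr}. Sampling a discontinuous feedback to avoid topological obstructions follows \cite{clss}. Steering a spinning vehicle by modulating thrust once per revolution is used in \cite{py}.

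\subsection{Proposed control design}
The drag torque of a rotor is a strictly convex function of its thrust. A square wave added to the thrust therefore raises the mean drag torque and leaves the mean thrust unchanged. Two counter-rotating rotors give yaw torque of either sign in this way, and a single rotor gives a spin as fast as desired. Around this mechanism we place sampled attitude and position loops. Their commands have bounds that do not depend on the state, which makes the averaging estimates global and valid on an infinite horizon.

Section II gives the model and notation. Section III contains the control laws and tracking theorems. Section IV proves the limits on rotors and thrust, and Section V concludes.

\section{Problem Formulation}
\subsection{Quadrotor Dynamics}
Let $S\subset\{1,2,3,4\}$, with $1\le|S|\le3$, be the set of working rotors, and let $T_i\in\mathbb R$ be their thrusts. Write $q=Re_3$ for the thrust axis and $\hat yz=y\times z$. The model of \cite{svr} is
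\begin{equation}\label{model}
\dot x=v,\qquad m\dot v=-mge_3+fq,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega=F(\Omega)+M,
\end{equation}
where
\begin{gather*}
F(\Omega)=J\Omega\times\Omega+h\,\Omega\times e_3-|\Omega|K\Omega,\\
f=\sum_{i\in S}T_i,\qquad M=\sum_{i\in S}\big(T_i\ell_i+\sigma_iD(T_i)e_3\big),\qquad D(T)=c_0+c_1T+c_2T^2 .
\end{gather*}
Here $\ell_1=-\ell_3=d(e_1+e_2)$ and $\ell_2=-\ell_4=d(e_2-e_1)$ with $d>0$, and $\sigma_i=(-1)^{i+1}$. Thus adjacent rotors counter-rotate and opposite rotors co-rotate. The constant $h$ is the net angular momentum of the rotors. The formula for $D$ follows by eliminating the pitch angle from \cite[(5)]{svr}.

We assume that $c_2>0$, that $D(T)>0$ for all $T$, and that $J$ and $K$ are symmetric positive definite. Let $\kappa$ be the least eigenvalue of $K$. For fewer than three rotors we also use the hypothesis
\begin{equation}\tag{H}
J=\operatorname{diag}(J_1,J_2,J_3),\qquad K=\operatorname{diag}(K_1,K_2,K_3),\qquad J_3>\max\{J_1,J_2\}.
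\end{equation}
It holds for the nominal vehicle simulated in \cite{svr}.

The rotational energy satisfies $\frac{d}{dt}\frac12\Omega^TJ\Omega\le|\Omega|(|M|-\kappa|\Omega|^2)$. Hence
\begin{equation}\label{absorb}
\limsup_{t\to\infty}|\Omega|\le C(J,K)\,\big(\sup|M|\big)^{1/2}.
\end{equation}
Every feedback below is bounded. It has finitely many sampling and switching times in each bounded interval, and it is locally Lipschitz in the state between them. So the closed loop has a unique solution for all $t\ge0$, and $\Omega$ is bounded along it.

\subsection{References and Notation}
A smooth curve $(x_d,R_d)$ in $SE(3)$, with $\dot R_d=R_d\hat\Omega_d$ and $q_d=R_de_3$, is \emph{admissible} if $\ddot x_d$, $\Omega_d$ and their first three derivatives are bounded by a constant $L$. It is \emph{aligned} if in addition
\[
\ddot x_d+ge_3=u_dq_d,\qquad \inf_t u_d>0 .
\]
Every position reference allowed in \cite{svr} is part of an aligned reference, in which the heading remains to be chosen. Put $e_x=x-x_d$ and $e_v=\dot e_x$.

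We write $|\cdot|$ for Euclidean and operator norms, $y_+=\max\{y,0\}$, and $\sat_\rho y=y/\max\{1,|y|/\rho\}$. The outer loops are sampled at integer times. Fix a smooth $1$-periodic function $\beta$ that vanishes near the integers and satisfies
\[
0\le\beta\le2,\qquad \beta(1-t)=\beta(t),\qquad \int_0^1\beta=1 .
\]

Accuracy is measured by $\delta(t)=\delta_0e^{-\lambda t}$, where $\lambda\ge0$ is fixed and $\delta_0$ is small. Design parameters are chosen one after another. The statement $y=O(\delta)$ means that $|y(t)|\le C\delta(t)$ \emph{for all sufficiently large $t$}. The constant $C$ may depend on parameters chosen earlier. It does not depend on the initial state, on the parameter being chosen, or on later ones. The time from which the bound holds may depend on all of these. The symbols $O(1)$, $O(s)$ and $O(1/s)$ are read in the same way.

For a signal $y$ define
\[
[y](t)=\sup_{0\le r\le1}\Big|\int_t^{t+r}y\Big| .
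\]
We write $y\simeq_\delta y'$ if $y-y'=\E_0+\dot\E_1$ with $\E_1$ locally Lipschitz and $[\E_0]+[\E_1]=O(\delta)$. Two elementary facts will be used.
\begin{itemize}
\item[(A1)] $[\chi y](t)\le(\sup|\chi|+\sup|\dot\chi|)\,[y](t)$, with suprema over $[t,t+1]$. This is integration by parts.
\item[(A2)] Let $p(t,\psi)$ be bounded, uniformly Lipschitz in $t$, and $2\pi$-periodic with mean zero in $\psi$. Then $[p(t,st)]=O(1/s)$. Indeed, each full period contributes $O(s^{-2})$ to the integral, and the remainder contributes $O(1/s)$.
\end{itemize}

\section{Geometric Control Design}
Let $\phi(\theta)=\pm1$ be the $2\pi$-periodic square wave with mean zero, and let $\Phi$ be a periodic primitive of it. All our inputs have the form
\begin{equation}\label{dither}
T_i=\bar T_i+r_i\,\phi(\theta(t)).
\end{equation}
Since $\phi^2=1$, we have exactly $f=\sum\bar T_i+\phi\tilde f$ and $M=\bar M+\phi\tilde M$, where
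\begin{equation}\label{mean}
\bar M=\sum_{i\in S}\Big(\bar T_i\ell_i+\sigma_i\big(D(\bar T_i)+c_2r_i^2\big)e_3\Big),\quad
\tilde M=\sum_{i\in S}r_i\big(\ell_i+\sigma_iD'(\bar T_i)e_3\big),\quad \tilde f=\sum_{i\in S}r_i .
\end{equation}
The oscillating terms are handled with the identity
\begin{equation}\label{parts}
\phi(\theta)\,y=\frac{d}{dt}\Big(\Phi(\theta)\frac{y}{\dot\theta}\Big)-\Phi(\theta)\frac{d}{dt}\Big(\frac{y}{\dot\theta}\Big).
\end{equation}

\subsection{Attitude Tracking Controller on $SO(3)$}
Suppose first that $S$ consists of three rotors or of two adjacent rotors. Any mean torque $\bar M$ can then be produced as follows.

Solve $\sum\bar T_i\ell_i=\bar M_1e_1+\bar M_2e_2$. If $|S|=3$, add the equation $\sum\bar T_i=mu$, where $u(t)$ is a given bounded Lipschitz command. In both cases the linear system is nonsingular. Choose $i_+,i_-\in S$ with $\sigma_{i_\pm}=\pm1$, fix $\mu>0$, and set
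\begin{equation}\label{alloc}
\Delta=\frac{1}{c_2}\Big(\bar M_3-\sum_{i\in S}\sigma_iD(\bar T_i)\Big),\qquad r_{i_\pm}=\sqrt{\mu^2+(\pm\Delta)_+}\, .
\end{equation}
A third rotor has $r_i=0$. Then \eqref{mean} holds, and $\bar T_i$ and $r_i$ are locally Lipschitz functions of $(u,\bar M)$.

Let $W(t,R)$ be a locally Lipschitz angular velocity command that satisfies, along solutions,
\begin{equation}\label{Wbound}
|W|\le\Lambda,\qquad |\dot W|\le\Lambda(1+|\Omega|).
\end{equation}
We use the law
\begin{equation}\label{rate}
\bar M=-k_\Omega\sat_1\Big(\frac{\Omega-W}{\delta}\Big),\qquad \dot\theta=\delta^{-2},\qquad
k_\Omega>k_0:=C_0\Lambda+\frac{(C_0+\kappa)^2\Lambda^2}{4\kappa},
\end{equation}
where $C_0=2|J|+|K|+|h|$.

\begin{lemma}\label{lem:rate}
The thrusts given by \eqref{dither}, \eqref{alloc} and \eqref{rate} are bounded independently of the initial state, $\delta_0$ and $\lambda$. For small $\delta_0$,
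\[
\Omega-W=O(\delta),\qquad [\phi\tilde fq]=O(\delta).
\]
\end{lemma}
\begin{proof}
The first claim holds because $|\bar M|\le k_\Omega$ and $u$ is bounded. By \eqref{absorb}, the signals $\Omega$, $\dot\Omega$ and $\dot W$ are $O(1)$. Hence $\bar M$, $\tilde M$ and $\tilde fq$ are $O(1)$, with derivatives $O(1/\delta)$. Identity \eqref{parts} now gives $[\phi\tilde fq]=O(\delta)$.

Put $y=\Omega-W$ and $z=y-\delta^2\Phi(\theta)J^{-1}\tilde M$. The same identity gives
\[
z=y+O(\delta^2),\qquad J\dot z=F(\Omega)-J\dot W+\bar M+O(\delta).
\]
Since $\Omega=y+W$,
\[
y^TF(\Omega)=y^T\big(J\Omega\times W+hW\times e_3-|\Omega|KW\big)-|\Omega|\,y^TKy .
\]
Using \eqref{Wbound} and $|y|\ge|\Omega|-\Lambda$, and then maximizing over $|\Omega|$, we obtain
\[
y^T(F-J\dot W)\le|y|\big\{C_0\Lambda(1+|\Omega|)-\kappa|\Omega|(|\Omega|-\Lambda)\big\}\le k_0|y| .
\]

Let $V=(z^TJz)^{1/2}$, with $\delta_0$ small and $t$ large. Whenever $V\ge2|J|^{1/2}\delta$, we have $|y|\ge|z|/2\ge\delta$. Then $y^T\bar M=-k_\Omega|y|$, and so
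\[
V\dot V\le-\big(k_\Omega-k_0-O(\delta)\big)|y|,\qquad \dot V\le-\frac{k_\Omega-k_0}{4|J|^{1/2}} .
\]
As $\dot\delta\to0$, the function $V-2|J|^{1/2}\delta$ eventually decreases at a fixed rate whenever it is positive. It therefore becomes and stays nonpositive, which gives $y=O(\delta)$.
\end{proof}

Next let $R_c(t)$ be a commanded attitude with bounded body rate $\Omega_c$. Put $q_c=R_ce_3$ and $E=R_c^TR$. At each integer $k$, choose a shortest vector $\chi_k$ such that
\[
\exp\hat\chi_k=E(k)\quad\text{(\emph{full mode})},\qquad\text{or}\qquad \exp(\hat\chi_k)e_3=E(k)e_3\quad\text{(\emph{axis mode})}.
\]
Ties are broken arbitrarily. For a fixed $\rho>0$, define the inertial rate command
\begin{equation}\label{w}
\xi_k=\sat_\rho\chi_k,\qquad w=R_c(\Omega_c-\beta\xi_k)\quad\text{on }[k,k+1).
\end{equation}

\begin{lemma}\label{lem:att}
Let $\delta_0$ be small. In full mode, $[\dot R-\hat wR]=O(\delta)$ implies $R-R_c=O(\delta)$ and $R^Tw-\Omega_c=O(\delta)$. In axis mode, $[\dot q-w\times q]=O(\delta)$ implies $q-q_c=O(\delta)$.
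\end{lemma}
\begin{proof}
On $[k,k+1]$ put $B(t)=\int_k^t\beta$ and $G=\exp(B\hat\xi_k)R_c^T$. Then $\dot G=-G\hat w$, so $\frac d{dt}(GR)=G(\dot R-\hat wR)$. In full mode, (A1) gives $GR=E(k)+O(\delta)$. Since $\xi_k$ is parallel to $\chi_k$, this reads
\begin{equation}\label{Et}
E(t)=\exp\big(\hat\chi_k-B(t)\hat\xi_k\big)+O(\delta).
\end{equation}
The number $|\chi_k|$ is the geodesic distance from $E(k)$ to $I$. Therefore
\[
|\chi_{k+1}|\le(|\chi_k|-\rho)_++O(\delta).
\]
For small $\delta_0$ the last term is eventually at most $\rho/2$. So $|\chi_k|\le\rho$ for all large $k$, and then $\chi_k=O(\delta)$. Equations \eqref{w} and \eqref{Et} give the claim. In axis mode, multiply $GR$ and \eqref{Et} on the right by $e_3$, and use the distance on $S^2$.
\end{proof}

\subsection{Position Tracking Controller on $SE(3)$}
Put $p_k=e_x(k)$ and $b_0=0$. For $k\ge1$ define
\begin{equation}\label{pos}
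\nu_k=p_k-p_{k-1}+\tfrac12b_{k-1},\qquad \zeta_k=p_k+\tfrac12\nu_k,\qquad b_k=-\sat_{3\rho}(\nu_k+\sat_\rho\zeta_k).
\end{equation}
The commanded force per unit mass is
\begin{equation}\label{a}
a=\ddot x_d+ge_3+\beta b_k\quad\text{on }[k,k+1).
\end{equation}
Whatever the vehicle does, $a$ is smooth. It and its first three derivatives are bounded in terms of $g$, $L$, $\rho$ and $\beta$ alone.

\begin{lemma}\label{lem:pos}
If $fq/m\simeq_\delta a$ and $\delta_0$ is small, then $e_x=O(\delta)$ and $b_k=O(\delta)$. If $[fq/m-a]=O(\delta)$, then also $e_v=O(\delta)$.
\end{lemma}
\begin{proof}
On $[k,k+1)$ we have $\ddot e_x=\beta b_k+\E_0+\dot\E_1$. Integrate $\ddot e_x$ against $(1-|t-k|)_+$, and integrate the term $\dot\E_1$ by parts. By (A1) and the symmetry of $\beta$,
\[
p_{k+1}-2p_k+p_{k-1}=\tfrac12(b_{k-1}+b_k)+\eta_k,\qquad \eta_k=O(\delta).
\]
In the variables \eqref{pos} this becomes
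\[
\nu_{k+1}=\nu_k+b_k+\eta_k,\qquad \zeta_{k+1}=\zeta_k+\nu_k+b_k+\tfrac32\eta_k .
\]
For small $\delta_0$ and large $k$ we have $|\eta_k|\le\rho/2$. Then $y_k=\nu_k+\sat_\rho\zeta_k$ satisfies
\[
|y_{k+1}|\le(|y_k|-3\rho)_++\tfrac52\rho .
\]
So $|y_k|\le3\rho$ and $b_k=-y_k$ for all large $k$. From then on,
\[
|\zeta_{k+1}|\le(|\zeta_k|-\rho)_++\tfrac34\rho .
\]
Thus eventually $|\zeta_k|\le\rho$, which gives $\zeta_{k+1}=\frac32\eta_k$ and $\nu_{k+1}=\eta_k-\zeta_k$. It follows that $p_k$ and $b_k$ are $O(\delta)$.

On $[k,k+1]$ we now have $e_v=\E_1+v_k+O(\delta)$ for a constant vector $v_k$. Hence $e_x(t)=p_k+(t-k)v_k+O(\delta)$. Setting $t=k+1$ gives $v_k=O(\delta)$. So $e_x=O(\delta)$ and $e_v=\E_1+O(\delta)$. For the last claim take $\E_1=0$.
\end{proof}

For three rotors and an aligned reference, fix $0<\rho\le\frac1{12}\inf u_d$. Then $|a-u_dq_d|\le u_d/2$. Let $Q$ be the shortest rotation that takes $q_d$ to $a/|a|$, and set
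\begin{equation}\label{tilt}
u=|a|,\qquad R_c=QR_d,\qquad W=R^Tw,
\end{equation}
with $w$ in full mode. The matrix $Q$ is a smooth function of $(\ddot x_d+ge_3,\beta b_k)$ on a compact set, and it equals $I$ when the second argument vanishes. Hence, on every interval $[k,k+1]$,
\begin{equation}\label{close}
|R_c-R_d|+|\Omega_c-\Omega_d|+|\dot\Omega_c-\dot\Omega_d|\le C|b_k|\le3C\rho .
\end{equation}
So $|w|$ and $|\dot w|$ have a bound $\Lambda$ that is independent of the state. Since $\dot W=-\Omega\times W+R^T\dot w$, condition \eqref{Wbound} holds.

\begin{theorem}\label{th:three}
Let $|S|=3$ and let the reference be aligned. Apply the control law \eqref{dither}, \eqref{alloc}, \eqref{rate}, \eqref{w}, \eqref{pos}, \eqref{a}, \eqref{tilt}. For every $\epsilon>0$ and $\lambda\ge0$ there is $\delta_0>0$ such that, from every initial state,
\[
|e_x|+|e_v|+|R-R_d|+|\Omega-\Omega_d|\le\epsilon e^{-\lambda t}
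\]
for all sufficiently large $t$. The thrusts are bounded on $[0,\infty)$ by a constant that is independent of the initial state, $\epsilon$ and $\lambda$. For $\lambda=0$ the dither frequency is constant.
\end{theorem}
\begin{proof}
Lemma \ref{lem:rate} gives the thrust bound and $\Omega-W=O(\delta)$. Therefore $\dot R-\hat wR=R(\hat\Omega-\hat W)=O(\delta)$. By Lemma \ref{lem:att}, $R-R_c$ and $\Omega-\Omega_c$ are $O(\delta)$. Since $a=uq_c$,
\[
fq/m-a=u(q-q_c)+\phi\tilde fq/m ,
\]
so $[fq/m-a]=O(\delta)$. By Lemma \ref{lem:pos}, $e_x$, $e_v$ and $b_k$ are $O(\delta)$. By \eqref{close}, so are $R-R_d$ and $\Omega-\Omega_d$. The constants do not depend on $\delta_0$ or on the initial state, so a small $\delta_0$ gives the claim.
\end{proof}

\textbf{Remark 1:} The law needs only upper bounds for $|J|$, $|K|$ and $|h|$, and a positive lower bound for $\kappa$. The lower bound is not needed in \cite{svr}. Here it lets a bounded torque handle every initial angular velocity. An unknown measurable disturbance torque of norm at most $\tau_0$ is covered by the same proof, with $k_0+\tau_0$ in place of $k_0$.

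\subsection{Pose Tracking with Two Counter-Rotating Rotors}
We now drop the alignment condition. A force normal to $q_d$ is produced by oscillating the thrust in phase with a small tilt. For a fixed $A>0$ and a large $\omega$, replace the commands $u$ and $R_c$ of \eqref{tilt} by
\begin{equation}\label{vib}
u=a^Tq_d+A\omega\cos\omega t,\qquad R_c=R_d\exp\hat\vartheta,\qquad \vartheta=\frac{2\cos\omega t}{A\omega}\,e_3\times R_d^Ta .
\end{equation}
For fixed $\omega$, the signals $u$, $\Omega_c$, $w$ and their first two derivatives have bounds that are independent of the state.

\begin{lemma}\label{lem:vib}
For an admissible reference, the commands \eqref{vib} satisfy $uq_c\simeq_{1/\omega}a$. Moreover, for all $t\ge0$,
\[
|R_c-R_d|\le C/\omega,\qquad |\Omega_c|\le|\Omega_d|+2|a|/A+C/\omega,
\]
with $C$ independent of $\omega$ and of the state.
\end{lemma}
\begin{proof}
The two bounds follow from $|\vartheta|\le C/\omega$, $|\dot\vartheta|\le2|a|/A+C/\omega$ and $|\Omega_c|\le|\Omega_d|+|\dot\vartheta|$. Put $a^\perp=a-(a^Tq_d)q_d$. Expanding the exponential gives
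\[
q_c=q_d+\frac{2\cos\omega t}{A\omega}\,a^\perp+O(\omega^{-2}).
\]
Multiplying by $u$, we obtain
\[
uq_c-a=\frac d{dt}\big(A\sin(\omega t)\,q_d\big)-A\sin(\omega t)\,\dot q_d+\cos(2\omega t)\,a^\perp+O(1/\omega).
\]
Take $\E_1=A\sin(\omega t)q_d$ and apply (A2).
\end{proof}

With two adjacent rotors, the net thrust is no longer a free input. After turning the body frame about $e_3$ by a multiple of $\pi/2$, which preserves (H), we have $f=M_2/d$. Under (H), the second component of the rotational equation in \eqref{model} gives the exact identity
\begin{equation}\label{pair}
\frac{fq}{m}=\frac d{dt}(j\Omega_2q)-j\Omega_2\dot q+H(\Omega)q,
\end{equation}
where
\[
j=\frac{J_2}{md},\qquad H(\Omega)=\frac{(J_1-J_3)\Omega_1\Omega_3+h\Omega_1+K_2|\Omega|\Omega_2}{md}.
\]
The missing input will be supplied by the product $\Omega_1\Omega_3$.

\begin{theorem}\label{th:two}
Let $S$ consist of three rotors, or of two adjacent rotors with (H). For every admissible reference and every $\epsilon>0$ there is a feedback such that, from every initial state,
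\[
|e_x|+|R-R_d|\le\epsilon
\]
for all sufficiently large $t$. Its frequencies are constant. Its thrust bound may depend on $\epsilon$, but not on the initial state.
\end{theorem}
\begin{proof}
Fix $\rho$, $\mu$ and $A$. Use \eqref{pos}, \eqref{a}, \eqref{vib}, and \eqref{w} in full mode. We claim that for fixed $\omega$ and a large parameter $s$, the rate loop can be chosen so that
\begin{equation}\label{goal}
R-R_c=O(1/s),\qquad fq/m\simeq_{1/s}uq_c .
\end{equation}
Given this, choose $s$ large in terms of $\omega$. Lemma \ref{lem:vib} then gives $R-R_d=O(1/\omega)$ and $fq/m\simeq_{1/\omega}a$. Lemma \ref{lem:pos} gives $e_x=O(1/\omega)$, so a large $\omega$ proves the theorem.

For three rotors take $W=R^Tw$ and $\delta=1/s$ in \eqref{rate}. Then \eqref{goal} follows from Lemmas \ref{lem:rate} and \ref{lem:att}, as in the proof of Theorem \ref{th:three}.

For two rotors choose a constant $N$ such that $(J_3-J_1)N\ge1+2K_2|\Omega_c|$ at all times. Put $n(t)=\alpha(t)e_1+Ne_3$, where $\alpha$ solves
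\begin{equation}\label{alpha}
j\dot\Omega_{c,2}+\frac1{2\pi}\int_0^{2\pi}H(\Omega_c+n\cos\psi)\,d\psi=u .
\end{equation}
Up to terms independent of $\alpha$, the left side equals
\[
-\frac{(J_3-J_1)N}{2md}\,\alpha+\frac{K_2\Omega_{c,2}}{2\pi md}\int_0^{2\pi}|\Omega_c+n\cos\psi|\,d\psi .
\]
Its difference quotients in $\alpha$ are at most $-1/(2md)$. Both sides of \eqref{alpha} are bounded and Lipschitz in $t$ when $\alpha$ ranges over a bounded set. So there is a unique solution $\alpha(t)$, and it is bounded and Lipschitz, independently of $s$ and of the state.

Take $W=R^Tw+n\cos st$. It satisfies \eqref{Wbound} with some $\Lambda$ depending on $s$. By Lemma \ref{lem:rate}, with $\lambda=0$ and $\delta_0$ small in terms of $s$,
\[
\Omega=R^Tw+n\cos st+O(1/s).
\]
In particular $\Omega=O(1)$, so $R\hat n$ is eventually Lipschitz uniformly in $s$. Since $\dot R-\hat wR=R\hat n\cos st+O(1/s)$, fact (A2) and Lemma \ref{lem:att} give
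\[
R=R_c+O(1/s),\qquad \Omega=\Omega_c+n\cos st+O(1/s).
\]
Consequently $\dot q=\dot q_c+R_c(n\times e_3)\cos st+O(1/s)$. Because $n_2=0$, the signal $\E_1=j(\Omega_2q-\Omega_{c,2}q_c)$ is $O(1/s)$. Substituting in \eqref{pair},
\[
\frac{fq}m-\dot\E_1=\big(j\dot\Omega_{c,2}+H(\Omega_c+n\cos st)\big)q_c-j\Omega_{c,2}R_c(n\times e_3)\cos st+O(1/s).
\]
By \eqref{alpha}, the mean of the explicit terms over the phase $st$ is $uq_c$. Now (A2) gives \eqref{goal}.
\end{proof}

\subsection{Position Tracking with One Rotor}
Assume (H), and let $S$ consist of one rotor or of two opposite rotors. We drive one rotor, with data $\ell$ and $\sigma$, and hold the other, if present, at zero thrust. The dither will spin the vehicle at a high rate $s$. After rescaling, the spin is governed by
\begin{equation}\label{spin}
JY'=JY\times Y-|Y|KY+\sigma K_3e_3 .
\end{equation}
The Jacobian $\mathcal A$ at the equilibrium $\sigma e_3$ is given by
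\[
J\mathcal A=\begin{bmatrix}-K_1&\sigma(J_2-J_3)&0\\ \sigma(J_3-J_1)&-K_2&0\\0&0&-2K_3\end{bmatrix}.
\]

\begin{lemma}\label{lem:spin}
The matrix $\mathcal A$ is Hurwitz, and $\sigma e_3$ is globally asymptotically stable for \eqref{spin}. The vector $P=-(\mathcal A+\ii\sigma I)^{-1}J^{-1}\ell\in\mathbb C^3$ satisfies $P_3=0$ and $P_1+\ii P_2\ne0$.
\end{lemma}
\begin{proof}
The upper $2\times2$ block of $\mathcal A$ has negative trace and positive determinant, so $\mathcal A$ is Hurwitz. Let $V=J_1(J_3-J_1)Y_1^2+J_2(J_3-J_2)Y_2^2$. The gyroscopic terms cancel in its derivative, leaving
\[
V'=-2|Y|\big(K_1(J_3-J_1)Y_1^2+K_2(J_3-J_2)Y_2^2\big)\le-cV^{3/2}
\]
for some $c>0$. So $Y_1,Y_2\to0$. Solutions are bounded as in \eqref{absorb}. Hence $J_3Y_3'=K_3(\sigma-|Y_3|Y_3)+o(1)$, and $Y_3\to\sigma$.

We have $P_3=0$ because $\ell\perp e_3$. If $P_1+\ii P_2=0$, then $P=z(1,\ii,0)^T$ with $z\ne0$. With $j_0=\sigma(J_1+J_2-J_3)$, this gives
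\[
\ell=-(J\mathcal A+\ii\sigma J)P=z\,(K_1-\ii j_0,\ j_0+\ii K_2,\ 0)^T .
\]
The first entry times the conjugate of the second has imaginary part $-|z|^2(K_1K_2+j_0^2)\ne0$. This is impossible, since $\ell$ is real.
\end{proof}

Define the vehicle constants
\[
\gamma=\frac{2}{P_1+\ii P_2},\qquad w_*=\frac{1}{|\gamma|}\sqrt{\frac{K_3}{c_2}} .
\]
Use \eqref{pos}, \eqref{a}, \eqref{vib}, and \eqref{w} in axis mode. Put $W=R^Tw$ and $\mathsf W=W_1+\ii W_2$. The driven rotor receives the input \eqref{dither} with
\begin{equation}\label{single}
\bar T=mu+s\re(\gamma\mathsf W),\qquad r=\sqrt{\frac{K_3s^2-(|S|-1)c_0-D(\bar T)}{c_2}},\qquad \dot\theta=s^3 .
\end{equation}

\begin{theorem}\label{th:one}
Assume (H), and let $S$ consist of one rotor or of two opposite rotors. Let the reference be admissible with $\sup|\Omega_d|<w_*$. For every $\epsilon>0$, the parameters $\rho,A,\omega,s$ can be chosen so that, from every initial state,
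\[
|e_x|+|q-q_d|\le\epsilon
\]
for all sufficiently large $t$. The thrust bound may depend on $\epsilon$, but not on the initial state. In particular, taking $R_d\equiv I$, every admissible position trajectory can be tracked to any accuracy.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:vib}, we can fix $\rho$ small and $A$ large so that $|w|\le\bar w<w_*$ at all times, for all large $\omega$. Fix such an $\omega$. As in the proof of Theorem \ref{th:two}, it suffices to show that
\begin{equation}\label{goal1}
q-q_c=O(1/s),\qquad fq/m\simeq_{1/s}uq_c .
\end{equation}

\emph{Step 1: the spin.} At all times $D(\bar T)\le K_3s^2(\bar w/w_*)^2+Cs$. So for large $s$ the amplitude $r$ is well defined and lies between two positive multiples of $s$. By \eqref{mean}, $\bar M=\bar T\ell+\sigma K_3s^2e_3$ and $|M|\le Cs^2$. Thus $\Omega=O(s)$ by \eqref{absorb}. It follows that the derivatives of $\bar T$, $r$ and $rq$ are $O(s^2)$, and that $\tilde M=O(s^2)$ has derivative $O(s^3)$.

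Put $\Omega^\circ=\Omega-s^{-3}\Phi(\theta)J^{-1}\tilde M=\Omega+O(1/s)$. Identity \eqref{parts} gives $[\phi rq]=O(1/s)$ and
\begin{equation}\label{circ}
J\dot\Omega^\circ=F(\Omega^\circ)+\sigma K_3s^2e_3+s\re(\gamma\mathsf W)\ell+O(1).
\end{equation}
In the time $st$, the vector $Y=\Omega^\circ/s$ therefore solves \eqref{spin} up to an error $O(1/s)$. It eventually stays in a ball that is independent of $s$.

By Lemma \ref{lem:spin} and compactness, solutions of \eqref{spin} starting in this ball lie in any given neighborhood of $\sigma e_3$ after a common time. By Gronwall's inequality, $Y$ also reaches any given neighborhood when $s$ is large. A quadratic Lyapunov function for $\mathcal A$ then keeps it near $\sigma e_3$ and gives $Y-\sigma e_3=O(1/s)$. Hence $Z=\Omega^\circ-\sigma se_3$ is $O(1)$.

\emph{Step 2: the response to the modulation.} Taylor expansion of \eqref{circ} gives
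\[
\dot Z=s\mathcal AZ+s\re(\gamma\mathsf W)J^{-1}\ell+O(1).
\]
From $\dot W=-\Omega\times W+R^T\dot w$ we get $\dot{\mathsf W}=-\ii\sigma s\mathsf W+O(1)$. Let $Z^*=\re(\gamma\mathsf WP)$. Since $-\ii\sigma P=\mathcal AP+J^{-1}\ell$,
\[
\frac d{dt}(Z-Z^*)=s\mathcal A(Z-Z^*)+O(1).
\]
As $\mathcal A$ is Hurwitz, $Z-Z^*=O(1/s)$. By the choice of $\gamma$, there is a constant $\gamma'\in\mathbb C$ such that
\begin{equation}\label{steady}
\Omega=\sigma se_3+Z^*+O(1/s),\qquad Z_1^*+\ii Z_2^*=\mathsf W+\gamma'\overline{\mathsf W},\qquad Z_3^*=0 .
\end{equation}

\emph{Step 3: the thrust axis.} Let $G(t,R)$ be bounded and Lipschitz uniformly in $s$, with mean zero on every circle $\psi\mapsto R\exp(\psi\hat e_3)$. By \eqref{steady}, on an interval of length $2\pi/s$ starting at a large time $t_0$,
\[
R(t)=R(t_0)\exp\big(\sigma s(t-t_0)\hat e_3\big)+O(1/s).
\]
The argument for (A2) therefore gives
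\begin{equation}\label{fibre}
[G(t,R(t))]=O(1/s).
\end{equation}
Put $\mathsf n=R(e_1-\ii e_2)$. For $y\in\mathbb R^3$ we have $R(y\times e_3)=\im\big((y_1+\ii y_2)\mathsf n\big)$. So \eqref{steady} yields
\[
\dot q=R(Z^*\times e_3)+O(1/s)=w\times q+\im(\gamma'\overline{\mathsf W}\mathsf n)+O(1/s).
\]
Under $R\mapsto R\exp(\psi\hat e_3)$, both $\overline{\mathsf W}$ and $\mathsf n$ are multiplied by $e^{\ii\psi}$, so their product has mean zero. By \eqref{fibre} and Lemma \ref{lem:att}, $q-q_c=O(1/s)$.

\emph{Step 4: the force.} Let $X=R^T\dot w-Z^*\times W$ and $\mathsf X=X_1+\ii X_2$. By \eqref{steady},
\[
\dot{\mathsf W}=-\ii\sigma s\mathsf W+\mathsf X+O(1/s).
\]
Set $\E_1=\re(\ii\sigma\gamma\mathsf W)q/m$. Since $f=mu+s\re(\gamma\mathsf W)+\phi r$, the term $s\re(\gamma\mathsf W)q$ cancels in
\[
fq-muq-m\dot\E_1=\phi rq-\re(\ii\sigma\gamma\mathsf X)q-\re(\ii\sigma\gamma\mathsf W)R(Z^*\times e_3)+O(1/s).
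\]
The half turn $R\mapsto R\exp(\pi\hat e_3)$ changes the signs of $\mathsf W$, $Z^*$ and $\mathsf X$. It fixes $q$, $W_3$ and $R(Z^*\times e_3)$. Hence $\E_1$ and the two middle terms on the right have mean zero on every circle, and \eqref{fibre} applies to them. Together with $[\phi rq]=O(1/s)$ and Step 3, this proves \eqref{goal1}.
\end{proof}

\section{Performance Limits and Practical Considerations}
\subsection{Necessary Rotors}
Hover, with $x_d$ constant and $R_d=I$, is an aligned reference. It already shows that the rotor requirements above are sharp.

\begin{theorem}\label{th:no}
Allow arbitrary locally bounded measurable thrusts.
\begin{enumerate}
\item If all working rotors co-rotate, there is $\epsilon_0>0$ such that no solution has $|R-I|\le\epsilon_0$ for all large $t$.
\item If $S$ consists of two adjacent rotors and (H) holds, there is $\epsilon_0>0$ such that $e_3^Tv\to-\infty$ along every solution with $|\Omega|\le\epsilon_0$ for all large $t$.
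\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $\sigma$ be the common sign, and put $N=\sigma M_3=\sum D(T_i)$. Since $D$ is a positive quadratic, $1+|M|\le CN$. Also $|F(\Omega)|\le C(1+|\Omega|^2)$ and $|e_3^TF(\Omega)|\le C|\Omega|^2$.

Suppose that $|R-I|\le\epsilon_0$ on a half-line, and define $y$ by $\hat y=\frac12(R-R^T)$. Then $|y|\le\epsilon_0$ and $|\dot y-\Omega|\le\epsilon_0|\Omega|$. For $\eta>0$, the function $V=(y+\eta\sigma e_3)^TJ\Omega$ satisfies
\[
\dot V\ge\big(\lambda_{\min}(J)-C\epsilon_0-C\eta\big)|\Omega|^2+(\eta-C\epsilon_0)N,
\]
where $C$ depends only on the vehicle. Choose first $\eta$ and then $\epsilon_0$ small. Since $|V|\le C|\Omega|$, we get $\dot V\ge c(1+V^2)$ for some $c>0$. Then $\arctan V$ grows without bound, which is impossible.

2) By \eqref{pair},
\[
\frac d{dt}(v-j\Omega_2q)=-ge_3-j\Omega_2\dot q+H(\Omega)q .
\]
For small $\epsilon_0$, the last two terms together have norm at most $g/2$.
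\end{proof}

Under (H), Theorems \ref{th:three}, \ref{th:two}, \ref{th:one} and \ref{th:no} give the following classification. ``Yes'' means that every reference of the stated class can be tracked to any accuracy from every initial state.
\begin{center}
\begin{tabular}{l|ccc}
Working rotors & Position & Position and attitude & Whole state\\
 & (admissible) & (admissible) & (aligned)\\ \hline
One, or two opposite & yes & no & no\\
Two adjacent & yes & yes & no\\
Three & yes & yes & yes
\end{tabular}
\end{center}

\subsection{Quadrotor with a Thrust Limit}
\begin{theorem}\label{th:limit}
Let $S=\{1,2,3\}$ and $c_1\ge0$. Impose $|T_i|\le T_{\max}$, and put
\[
T_*=\sqrt{\frac{(mg)^2}{2}+\frac{c_0+c_1mg}{c_2}} .
\]
If $T_{\max}>T_*$, there is $L_0>0$ such that the law of Theorem \ref{th:three} can be tuned to respect the limit, for every aligned reference with $L\le L_0$ and every initial state. If $T_{\max}<T_*$, no solution satisfies $(v,R,\Omega)\to(0,I,0)$.
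\end{theorem}
\begin{proof}
Note that $c_2T_*^2=2D(mg/2)-c_0$ and $T_*>mg/2$.

In the law of Theorem \ref{th:three}, take $k_\Omega=2k_0$ and let $L,\rho,\mu\to0$. By \eqref{w} and \eqref{close}, we may take $\Lambda\to0$. So $\bar M\to0$ and $u\to g$, uniformly in time and in the state. The allocation \eqref{alloc} then gives
\[
(\bar T_1,\bar T_2,\bar T_3)\to(mg/2,0,mg/2),\qquad \Delta\to-T_*^2,\qquad (r_1,r_2,r_3)\to(0,T_*,0).
\]
This proves the first claim.

Conversely, suppose that $(v,R,\Omega)\to(0,I,0)$, and let $\langle\cdot\rangle$ denote the average over $[0,t]$. As $t\to\infty$, the equations \eqref{model} give $\langle f\rangle\to mg$ and $\langle M\rangle\to0$. Hence $\langle T_1\rangle,\langle T_3\rangle\to mg/2$ and $\langle T_2\rangle\to0$. By Jensen's inequality,
\[
\langle M_3\rangle\ge D(\langle T_1\rangle)+D(\langle T_3\rangle)-c_0-c_1\langle T_2\rangle-c_2T_{\max}^2 .
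\]
Passing to the limit gives $0\ge c_2(T_*^2-T_{\max}^2)$.
\end{proof}

For example, suppose that $c_1=0$ and that $c_0$ is half the rotor torque in four-rotor hover, so that $c_0=c_2(mg/4)^2$. Then $T_*=\frac34mg$. For comparison, the two lifting rotors must each supply a mean thrust of $\frac12mg$.

\textbf{Remark 2:} Exact convergence to hover with three rotors cannot be achieved with bounded, uniformly continuous thrusts when $c_1\ge0$. Barbalat's lemma would give $\dot v,\dot\Omega\to0$, hence $f\to mg$ and $M\to0$. The limits of $f$, $M_1$ and $M_2$ force $(T_1,T_2,T_3)\to(mg/2,0,mg/2)$. But then $M_3\to c_2T_*^2>0$.

\textbf{Remark 3:} With two adjacent rotors, the thrust bound in Theorem \ref{th:two} must grow as $\epsilon\to0$, even at hover. Under a fixed bound, \eqref{absorb} would bound $\ddot R$ for large $t$. Landau's inequality would then give $|\Omega|=O(\sqrt\epsilon)$, contradicting Theorem \ref{th:no}.

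\section{Concluding Remarks}
In the constant-speed variable pitch model, the loss of one rotor does not force the vehicle to spin. Pitch dither restores the yaw torque, and the whole state can be tracked along aligned references from every initial condition with bounded thrusts. Under (H), and with thrust bounds that depend on the accuracy, two counter-rotating rotors suffice for the full pose and one rotor suffices for the position.

The theorems describe the behavior after a transient whose length depends on the initial state, and they do not assert Lyapunov stability. Like the theorem of \cite{svr}, they treat the blade pitch as an instantaneous input and allow negative thrust, so they do not cover fixed pitch rotors. No simulations or experiments are reported here. The accuracy attainable under a given limit on the pitch rate remains to be determined.

\begin{thebibliography}{99}
\bibitem{cutler} M. Cutler, N. K. Ure, B. Michini and J. P. How, ``Comparison of fixed and variable pitch actuators for agile quadrotors,'' in \emph{AIAA Guidance, Navigation, and Control Conf.}, 2011.
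\bibitem{svr} A. Simha, S. Vadgama and S. Raha, ``A geometric approach to rotor failure tolerant trajectory tracking control design for a quadrotor,'' arXiv:1704.00327, 2017.
\bibitem{md} M. W. Mueller and R. D'Andrea, ``Stability and control of a quadrocopter despite the complete loss of one, two, or three propellers,'' in \emph{IEEE Int. Conf. Robotics and Automation}, 2014.
\bibitem{sun} S. Sun, X. Wang, Q. Chu and C. de Visser, ``Incremental nonlinear fault-tolerant control of a quadrotor with complete loss of two opposing rotors,'' \emph{IEEE Trans. Robotics}, vol. 37, no. 1, pp. 116--130, 2021.
\bibitem{ke} C. Ke, K.-Y. Cai and Q. Quan, ``Uniform passive fault-tolerant control of a quadcopter with one, two, or three rotor failure,'' arXiv:2211.12972, 2022.
\bibitem{ala} M. Al Lawati and A. Akhtar, ``Quasi-static fault-tolerant feedback control of a quadrotor under rotor failure with provable safety guarantees,'' arXiv:2609.23918, 2026.
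\bibitem{mco} L. Martins, C. Cardeira and P. Oliveira, ``Robust global position and heading tracking on SE(3) via saturated hybrid feedback,'' arXiv:2603.18069, 2026.
\bibitem{wgz20} Z. Wang, R. Gro\ss{} and S. Zhao, ``Controllability analysis and controller design for variable-pitch propeller quadcopters with one propeller failure,'' \emph{Advanced Control for Applications}, vol. 2, no. 2, e29, 2020.
\bibitem{ks20} E. Kulkarni and S. Sundaram, ``Full attitude intelligent controller design of a Heliquad under complete failure of an actuator,'' arXiv:2011.07529, 2020.
\bibitem{ks24} E. Kulkarni and S. Sundaram, ``Variable-pitch-propeller mechanism design, and development of Heliquad for mid-flight flipping and fault-tolerant-control,'' arXiv:2404.05591, 2024.
\bibitem{wgz22} Z. Wang, R. Gro\ss{} and S. Zhao, ``Control of centrally-powered variable pitch propeller quadcopters subject to propeller faults,'' \emph{Aerospace Science and Technology}, vol. 120, 107245, 2022.
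\bibitem{warga} J. Warga, \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\bibitem{mcb} S. Mart\'inez, J. Cort\'es and F. Bullo, ``Analysis and design of oscillatory control systems,'' \emph{IEEE Trans. Automatic Control}, vol. 48, no. 7, 2003.
\bibitem{bs} M. Barbero-Li\~n\'an and M. Sigalotti, ``High-order sufficient conditions for configuration tracking of affine connection control systems,'' \emph{Systems \& Control Letters}, vol. 59, no. 8, 2010.
\bibitem{teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems \& Control Letters}, vol. 18, no. 3, 1992.
\bibitem{clss} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automatic Control}, vol. 42, no. 10, 1997.
\bibitem{py} M. Piccoli and M. Yim, ``Piccolissimo: The smallest micro aerial vehicle,'' in \emph{IEEE Int. Conf. Robotics and Automation}, 2017.
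\end{thebibliography}
\end{document}
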